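# On the exact convergence area of the nonlinear MAOR method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cvetković (J. Comput. Appl. Math. 103 (1999) 281–285) obtained a convergence area of the MAOR method for two-cyclic strictly diagonally dominant linear systems by a norm estimate which does not need linearity. We study the true area for nonlinear two-cyclic systems of unrestricted dimension whose blocks have maximum-norm Lipschitz constants $\ell,u<1$. We identify a number $\Lambda$, depending only on the parameters, such that the method converges for all these systems if $\ell u\Lambda<1$, and has an attracting cycle for a smooth one if $\ell u\Lambda>1$. Apart from one degenerate surface, the parameters which work for all $\ell,u<1$ are exactly those given by the norm estimate. This is false for linear systems. Near the box formed by these parameters, away from one segment and one point, $\Lambda-1$ is quadratic in the excess of the parameters, and we find the sharp constant.

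*AMS classification:* 65H10; 65F10

*Keywords:* Nonlinear systems; Iterative methods; Diagonal dominance; Convergence; Optimal transport

## 1. Introduction

Consider a two-cyclic system of equations

$$x=F(y),\qquad y=G(x),\qquad x\in\mathbb R^{n_1},\ y\in\mathbb R^{n_2}. \tag{1}$$

Throughout, $\|\cdot\|$ is the maximum (supremum) norm.

**Definition 1.** For $0<\ell,u<1$, let $\mathcal S(\ell,u)$ be the class of systems (1), of all dimensions, such that

$$\|F(y)-F(y')\|\le u\|y-y'\|,\qquad \|G(x)-G(x')\|\le \ell\|x-x'\|.$$

A system is *strictly diagonally dominant* (SDD) if it belongs to one of these classes.

An SDD system has a unique solution. For affine $F$ and $G$, the definition says that the matrix of the system is SDD.

The MAOR method for linear systems is due to Hadjidimos, Psimarni and Yeyios [7], and contains Young's MSOR method [13]. Song [11] gave a convergence area for SDD matrices, and Cvetković [5] enlarged it. For nonlinear systems, Moré [8] treated Gauss–Seidel iterations under diagonal dominance, and a local theory of AOR methods can be found in [1]. The global results under diagonal dominance that we know of are based on estimating a single step.

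The estimate in [5] is also of this kind, and it remains valid on $\mathcal S(\ell,u)$. For matrices it is far from necessary. We ask whether it is the nonlinear systems that it really describes.

Theorem 3 determines the convergence area on $\mathcal S(\ell,u)$, up to the borderline case. Theorem 6 shows that, for the class of all SDD systems, the area from [5] is exact up to one degenerate surface. For given $\ell$ and $u$, however, Theorems 4 and 7 enlarge it substantially. For example, if the second block in MSOR is underrelaxed by a fixed factor, the first may be overrelaxed by an amount of order $\sqrt{1-\ell u}$ instead of $1-\ell u$, and this order is sharp.

Bounding distances between iterates by transport problems is an idea of Baillon and Bruck [2] and of Bravo and Cominetti [3]; see also [4]. From [3] we also borrow the use of optimal potentials as coordinates of an extremal example. Those papers estimate residuals of iterations with nonnegative weights. Here the weights have both signs, and convergence itself is in question. Cycles have been constructed by interpolation for the heavy-ball method [6] and for feedback systems [10].

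## 2. Nonlinear MAOR method

For $\omega_1\omega_2\ne0$ the method is

$$\begin{aligned}
x^{k+1}&=(1-\omega_1)x^k+\omega_1F(y^k),\\
v^k&=x^k+(\gamma/\omega_2)(x^{k+1}-x^k),\\
y^{k+1}&=(1-\omega_2)y^k+\omega_2G(v^k).
\end{aligned}\tag{2}$$

For affine $F,G$ this is the method of [5,7]. The choice $\gamma=\omega_2$ gives MSOR, and $\gamma=\omega_1=\omega_2$ gives the nonlinear SOR method [9]. The system with $F=G=0$ shows that $0<\omega_1,\omega_2<2$ is necessary for convergence, and we assume this from now on. We write

$$s=\gamma\omega_1/\omega_2,\qquad q=\ell u,\qquad t^+=\max(t,0).$$

For $0<\omega<2$ and real $s$, define the kernel $h=h(\omega,s)$ by

$$h_0=s,\qquad h_k=(1-s)\,\omega a^{k-1}\quad(k\ge1),\qquad a=1-\omega .$$

Its sum is 1. Its partial sums are $H_k=1-(1-s)a^k$ for $k\ge 0$, and we put $H_k=0$ for $k<0$. Let

$$\kappa(h)=\sum_k|h_k|=|s|+\frac{|1-s|\,\omega}{1-|a|},\qquad (h*f)^k=\sum_{i\ge0}h_if^{k-i}.$$

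The two kernels of the method are $h^{(1)}=h(\omega_1,s)$ and $h^{(2)}=h(\omega_2,0)$, and $\kappa_i=\kappa(h^{(i)})$.

Put $f^k=F(y^k)$ and $g^k=G(v^k)$ for $k\ge0$. For $k<0$ put $x^k=v^k=f^k=x^0$ and $y^k=g^k=y^0$. Since $v^k=(1-s)x^k+sf^k$, we have

$$x=h(\omega_1,0)*f,\qquad v=h^{(1)}*f,\qquad y=h^{(2)}*g. \tag{3}$$

The same formulas hold for any bounded sequence which satisfies (2) for all $k\in\mathbb Z$.

## 3. Convergence properties

We shall estimate the distances between all pairs of iterates. A *gauge* is a bounded even function $d:\mathbb Z\to[0,\infty)$ with $d(0)=0$. A subadditive gauge will be called a *metric*, even if it has further zeros. Let $\mathbf 1$ be the metric equal to 1 at every $j\neq0$.

A sequence $f$ *obeys* $d$ if $\|f^k-f^m\|\le d(k-m)$ for all $k,m$. Define

$$T_hd(j)=\sup\{(h*f)^j-(h*f)^0:\ f:\mathbb Z\to\mathbb R\text{ obeys }d\}.$$

A *plan* for $h$ is a nonnegative matrix $(\pi_{km})_{k,m\ge0}$ with row sums $|h_k|$ and column sums $|h_m|$. In sums over a plan we abbreviate

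$$\xi=m-k,\qquad \sigma=\tfrac12(\operatorname{sgn}h_k+\operatorname{sgn}h_m)\in\{0,\pm1\}.$$

**Lemma 2.** *Let $d$ be a gauge.*

(a) *$T_hd$ is a metric, and $T_h$ is monotone, positively homogeneous and superadditive. If a vector sequence $f$ obeys $d$, then $h*f$ obeys $T_hd$. If $d$ is a metric, this also holds for sequences on a half-line $k\le K$.*

(b) *Let $X,Y$ be nonnegative integer random variables with the same distribution function $(P_k)$, and let $\delta=\sum_k|H_k-P_k|<\infty$. Then*

$$T_hd(j)\le \mathbb E\,d(j+X-Y)+2\delta\, d(1).$$

(c) *If $d$ is a metric, then*

$$T_hd(j)=\min_\pi\sum\pi_{km}\,d(\sigma j+\xi), \tag{4}$$

*where $\pi$ runs over the plans for $h$. In particular, $T_h(d+c\mathbf 1)\le T_hd+c\kappa(h)\mathbf 1$ for $c\ge0$.*

**Proof.** (a) This follows from the definition, applied coordinatewise. A real sequence obeying a metric $d$ on a half-line is extended to $\mathbb Z$ by McShane's formula $\inf_m(f^m+d(k-m))$.

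(b) Let $p$ be the law of $X$. Summation by parts gives

$$(h*f-p*f)^n=\sum_k(H_k-P_k)(f^{n-k}-f^{n-k-1}),$$

which has modulus at most $\delta d(1)$. Also, $(p*f)^j-(p*f)^0=\mathbb E(f^{j-Y}-f^{-X})$.

(c) The Kantorovich–Rubinstein theorem [12, Theorem 1.14] states that the least cost of transporting a measure $\mu$ to a measure $\mu'$ of equal mass, with a distance as cost, is the supremum of the integrals of 1-Lipschitz functions against $\mu'-\mu$. We apply it on $\mathbb Z$, identifying points at distance zero.

If $h_k>0$, give $\mu$ the mass $h_k$ at $k$ and $\mu'$ the same mass at $k+j$. If $h_k<0$, give $\mu$ the mass $|h_k|$ at $k+j$ and $\mu'$ the same mass at $k$. The supremum is $T_hd(j)$, and the displacement from the $k$th mass of $\mu$ to the $m$th mass of $\mu'$ is $\sigma j+\xi$. □

Let $T_i=T_{h^{(i)}}$ and $T=T_2T_1$. The numbers $\|T^n\mathbf 1\|$ are submultiplicative, so we can define

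$$\Lambda=\Lambda(\omega_1,\omega_2,\gamma)=\lim_n\|T^n\mathbf 1\|^{1/n}=\inf_n\|T^n\mathbf 1\|^{1/n}.$$

We have $1\le\Lambda\le\kappa_1\kappa_2$. The upper bound follows from Lemma 2(c). For the lower bound, note that the unit step sequence obeys $\mathbf 1$, and convolution preserves its limits at $\pm\infty$.

By monotonicity and homogeneity, for any gauge $w$,

$$\begin{aligned}
Tw\ge\lambda w,\quad w\ne0\quad&\Longrightarrow\quad\Lambda\ge\lambda,\\
Tw\le\lambda w,\quad \inf_{j\ne0}w(j)>0\quad&\Longrightarrow\quad\Lambda\le\lambda .
\end{aligned}\tag{5}$$

The operator $T_1T_2$ gives the same $\Lambda$, because $(T_1T_2)^{n+1}=T_1T^nT_2$, and symmetrically. It may therefore replace $T$ in (5).

**Theorem 3.** (a) *If $\ell u\Lambda<1$, the MAOR method converges to the solution for every system in $\mathcal S(\ell,u)$ and every start vector.*

(b) *If $\ell u\Lambda>1$, there is a system in $\mathcal S(\ell,u)$, with $F$ and $G$ isotone and of class $C^\infty$, for which the method has a nonconstant periodic orbit attracting an open set of start vectors.*

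**Proof.** (a) Let $c=\max(\|x^0-F(y^0)\|,\|y^0-G(x^0)\|)$. We work on a half-line $k\le K$. If $f$ obeys a metric $d$, then by (3) the sequence $g$ obeys $\ell T_1d+c\mathbf 1$. By Lemma 2(c), $f$ then obeys $qTd+(u\kappa_2+1)c\mathbf 1$.

Let $D_K$ be the diameter of $\{f^k:k\le K\}$. Starting from $d=D_K\mathbf 1$ and repeating the argument $n$ times, we get

$$D_K\le q^n\|T^n\mathbf 1\|D_K+C_nc, \tag{6}$$

with $C_n$ independent of $K$. Choose $n$ with $q^n\|T^n\mathbf 1\|<1$. Then $f$ is bounded, and hence so are the iterates.

By a diagonal argument, any cluster point of $(x^k,y^k)$ lies on a bounded sequence satisfying (2) for all $k\in\mathbb Z$. For that sequence, (6) holds with $c=0$. So its $f$ is constant, and by (3) the sequence is constant and equal to the solution.

(b) Here $\Lambda>1$. We proceed in three steps.

*Step 1: there is a metric $d$ with $d(1)>0$ and $Td\ge\Lambda d$.* We use the resolvent argument familiar from Krein–Rutman theory. Lemma 2(b) with $X=Y=0$, applied twice, gives a constant $C$ such that $\|Td\|\le\|d\|+Cd(1)$ for all gauges $d$. For $\lambda>\Lambda$ put

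$$S=\sum_{n\ge0}\lambda^{-n}\|T^n\mathbf 1\|,\qquad d_\lambda=S^{-1}\sum_{n\ge0}\lambda^{-n}T^n\mathbf 1 .$$

Then $\|d_\lambda\|\le1$. Superadditivity and the preceding bound give

$$Td_\lambda\ge\lambda(d_\lambda-S^{-1}\mathbf 1),\qquad \lambda(1-S^{-1})\le1+Cd_\lambda(1).$$

As $\lambda\downarrow\Lambda$ we have $S\to\infty$, because $\|T^n\mathbf 1\|\ge\Lambda^n$. Along a subsequence, $d_\lambda$ and $T_1d_\lambda$ converge pointwise to metrics $d$ and $d'$, and $d(1)>0$. In (4), insert a plan which is optimal for the limit metric. Dominated convergence then gives $d'\le T_1d$ and $\Lambda d\le T_2d'$, so $Td\ge\Lambda d$.

*Step 2: for every $\lambda<\Lambda$ there is a periodic metric $d$ with $d(1)>0$ and $Td\ge\lambda d$.* If the metric from Step 1 vanishes at some $N>0$, it is $N$-periodic and we are done. Suppose that it does not.

For an integer $M\ge1$ let $t(j)=\min(1,|j|/M)$. For any metric $d$, the function $\tilde d=(1-t)d+t\|d\|$ is a metric. Indeed, the function $(b,c)\mapsto b+c-bc$ is increasing in each variable and subadditive on $[0,1]^2$. Hence

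$$d^{[M]}(j)=\min_{n\in\mathbb Z}\tilde d(j+4Mn)$$

is a $4M$-periodic metric, and it equals $\tilde d$ for $|j|\le3M$. For $|j|\le2M$, $\sigma\in\{0,\pm1\}$ and all integers $i,\xi$,

$$d^{[M]}(\sigma j+\xi)\ge(1-t(j))\,d(\sigma j+\xi)+t(j)\,d(\sigma i+\xi)-\|d\|\,|\xi|/M .$$

For $|\xi|\ge M$ the right side is nonpositive. For $|\xi|<M$, use $\tilde d\ge d$ if $\sigma=0$, and $t(\sigma j+\xi)\ge t(j)-|\xi|/M$ if $\sigma=\pm1$.

Summing over a plan and taking the supremum over $i$, we obtain from (4)

$$T_h(d^{[M]})\ge(T_hd)^{[M]}-O(1/M)$$

uniformly on $\mathbb Z$. Now let $d$ be the metric from Step 1. Applying this inequality twice, with Lemma 2(c), gives

$$T(d^{[M]})\ge\Lambda d^{[M]}-O(1/M).$$

For $0<|j|\le2M$ we have $d^{[M]}(j)\ge\max(d(j),t(j)\|d\|)$. Since $d(j)>0$ for all $j\ne0$, it follows that $M\min_{0<|j|\le2M}d^{[M]}(j)\to\infty$. So $d^{[M]}$ has the required properties for large $M$.

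*Step 3: construction of the system.* Choose $\ell'<\ell$ and $u'<u$ with $\ell'u'\Lambda>1$. Let $d$, of period $N$, be given by Step 2 for $\lambda=1/(\ell'u')$. Put $d'=\ell'T_1d$, so that $d\le u'T_2d'$.

Sequences obeying $d$ or $d'$ are $N$-periodic, so the suprema defining $T_1d$ and $T_2d'$ are attained. For each pair $(k,m)$ modulo $N$, choose a real sequence obeying $d$ whose convolution with $h^{(1)}$ has increment $T_1d(k-m)$ from $m$ to $k$. Use these $N^2$ sequences as the coordinates of a vector sequence $f$. Construct $g$ in the same way from $d'$ and $h^{(2)}$, and define $x,v,y$ by (3). With $\operatorname{top}z=\max_iz_i$, we have

$$\|g^k-g^m\|\le\ell'\operatorname{top}(v^k-v^m),\qquad \|f^k-f^m\|\le d(k-m)\le u'\operatorname{top}(y^k-y^m).$$

Define

$$\begin{aligned}
G_i(z)&=\min_m\{g^m_i+\ell\,(\operatorname{top}(z-v^m)-\varepsilon)^+\},\\
F_i(z)&=\min_m\{f^m_i+u\,(\operatorname{top}(z-y^m)-\varepsilon)^+\}.
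\end{aligned}$$

These maps are isotone, with Lipschitz constants $\ell$ and $u$. If $g_i^m<g_i^k$, then $g_i^m+\ell\operatorname{top}(v^k-v^m)>g_i^k$. Hence, for small $\varepsilon>0$, we have $G=g^k$ near $v^k$, and likewise $F=f^k$ near $y^k$. Mollification on a sufficiently small scale preserves all these properties.

Thus $(x^k,y^k)$ is a periodic orbit of (2). It is nonconstant because $d(1)>0$. Near each of its points the iteration is affine, with linear part $\operatorname{diag}((1-\omega_1)I,(1-\omega_2)I)$, so the orbit is attracting. □

The bound $\Lambda\le\kappa_1\kappa_2$ gives the sufficient condition $q\kappa_1\kappa_2<1$. When the first block is overrelaxed and the second is underrelaxed, we have $\kappa_2=1$, and there is a better explicit condition.

**Theorem 4.** *Let $0<\omega_2<1\le\omega_1<2$ and $\gamma\in\mathbb R$. The MAOR method converges on $\mathcal S(\ell,u)$, for every start vector, if $q=\ell u$ satisfies*

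$$\omega_2^2\,q\,(\kappa_1-1)(q\kappa_1-1)<(1-\omega_2)(1-q). \tag{7}$$

**Proof.** If $\kappa_1=1$, then $\Lambda=1$. So let $\kappa_1>1$. Apply Lemma 2(b) to $h^{(1)}$ with $X=Y$, $P_0=\min(1,s^+)$ and $P_k=1$ for $k\ge1$. Then $2\delta=\kappa_1-1$.

Put $b=1-\omega_2$. For $b<r<1$ let

$$\lambda=\frac{(1-b)^2r}{(1-br)(r-b)}=1+\frac{b(1-r)^2}{(1-br)(r-b)} .$$

By continuity we can choose $r$ so that $\lambda=1+(\kappa_1-1)(1-r)$. The gauge $w(j)=1-r^{|j|}$ then satisfies $T_1w(j)\le\lambda-r^j$ for $j\ge1$.

For the second kernel we use the product transport, as in [2]. If $g$ obeys $T_1w$ and $y=h^{(2)}*g$, then for $j\ge1$

$$\begin{aligned}
y^j-y^0&=(1-b)^2\sum_{m=0}^{j-1}\sum_{k\ge0}b^{m+k}(g^{j-1-m}-g^{-1-k})\\
&\le(1-b)^2\sum_{m=0}^{j-1}\sum_{k\ge0}b^{m+k}(\lambda-r^{j-m+k})\\
&=\lambda(1-b^j)-\lambda(r^j-b^j)=\lambda w(j).
\end{aligned}$$

By (5), $\Lambda\le\lambda$. The number $q_0=1/\lambda$ satisfies

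$$1-q_0=\frac{b(1-r)^2}{(1-b)^2r}=q_0(\kappa_1-1)(1-r).$$

Eliminating $r$ shows that $q_0$ gives equality in (7). The left side of (7) minus the right side is a convex quadratic in $q$, negative at 0. So (7) means $q<q_0$, and Theorem 3 applies. □

### 3.1. The class of all SDD systems

We measure the failure of $h=h(\omega,s)$ to be nonnegative by its *excess*

$$\nu(h)=(-s)^++\frac{(s-1)^+}{\omega}+(1-s)^+(\omega-1)^+ .$$

It vanishes exactly when $h\ge0$. Put $\nu_i=\nu(h^{(i)})$ and $\nu=\nu_1+\nu_2$. Note that $\nu_2=(\omega_2-1)^+$.

For $\alpha>0$ and $J\ge0$ let

$$\rho(t)=e^{-\alpha(t-J)^+},\qquad\varphi(t)=\int_0^{|t|}\rho(\tau)\,d\tau .$$

The function $\varphi$ is bounded, and it is increasing and concave on $[0,\infty)$. So it defines a metric.

Let $r_k$ be the distance from $k$ to $\{i:h_i>0\}$. Since $h_0>0$ or $h_1>0$, we have $r_k\le k+1$. Put

$$A=\sup_\pi\sum_{\sigma=1}\pi_{km}\xi^2e^{\alpha|\xi|},\qquad B=\sup_\pi\sum_{\sigma\ne1}\pi_{km}\big(\xi^2e^{\alpha|\xi|}+r_k^2+r_m^2\big).$$

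Since $\pi_{km}\le\min(|h_k|,|h_m|)$, both numbers stay bounded as $\alpha\to0$.

**Lemma 5.** *For every $j\ge1$ and every plan $\pi$ for $h$,*

$$\sum\pi_{km}|\sigma j+\xi|\ge j+2\nu(h)(1-|a|^j). \tag{8}$$

*Moreover,*

$$T_h\varphi(j)\ge\varphi(j)+2\nu(h)(1-|a|^j)-\tfrac\alpha2\big(\rho(j)A+B\big). \tag{9}$$

**Proof.** In the transport described in the proof of Lemma 2(c), the net flow across the edge $(k,k+1)$ is $H_k-H_{k-j}$. Hence the left side of (8) is at least

$$\sum_k|H_k-H_{k-j}|=j+2\sum_k(H_{k-j}-H_k)^+ .$$

If $s>1$, the terms with $k\ge j$ contribute at least $(s-1)(1-a^j)/\omega$ to the last sum. If $s\le1$, the terms $k=0$ and $k=j+1$ contribute $(-s)^+$ and $(1-s)(\omega-1)^+(1-a^j)$. This proves (8).

We also have

$$\sum_k|h_k|r_k\ge\nu(h). \tag{10}$$

If $s>1$ and $\omega\le1$, then $r_k=k$ and equality holds. If $s>1$ and $\omega>1$, the term $k=1$ suffices. If $s\le1$, the terms $k=0$ and $k=2$ suffice.

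Fix $j$, write $\rho=\rho(j)$, and let $\chi(t)=\varphi(t)-\rho t$ for $t\ge0$. This concave function is maximal at $j$. Taylor's formula at $0$ and at $j$ gives

$$\chi(j)\ge\chi(t)\ge(1-\rho)t-\tfrac\alpha2t^2,\qquad \chi(t)\ge\chi(j)-\tfrac\alpha2\rho\,(t-j)^2e^{\alpha|t-j|}.$$

We claim that

$$\chi(|\sigma j+\xi|)\ge\sigma\chi(j)+(1-\rho)(r_k+r_m)-\tfrac\alpha2R_{km},$$

where $R_{km}=\rho\xi^2e^{\alpha|\xi|}$ if $\sigma=1$, and $R_{km}=\xi^2e^{\alpha|\xi|}+r_k^2+r_m^2$ otherwise. There are three cases.

- If $\sigma=1$, then $r_k=r_m=0$, and we use the expansion at $j$.
- If $\sigma=0$, then $|\xi|\ge r_k+r_m$, and we use the expansion at $0$.
- If $\sigma=-1$, we use the expansion at $j$, then $\chi(j)\ge-\chi(j)+\chi(r_k)+\chi(r_m)$, and then the expansion at $0$.

Sum the claim over a plan, using $\sum\pi_{km}\sigma=1$ and (10), and add $\rho$ times (8). By (4), this gives (9). □

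**Theorem 6.** *The MAOR method converges for every SDD system and every start vector if and only if*

$$0<\omega_1\le1,\qquad0<\omega_2\le1,\qquad0\le\gamma\omega_1\le\omega_2 \tag{11}$$

*or*

$$1<\omega_1<2,\qquad0<\omega_2\le1,\qquad\gamma\omega_1=\omega_2 . \tag{12}$$

**Proof.** Together, (11) and (12) describe the set where $\nu=0$. On this set $\kappa_1=\kappa_2=1$, so $\Lambda=1$ and Theorem 3(a) applies.

Now let $\nu>0$. Let $h$ be one of the two kernels with $\nu(h)>0$, and let $h'$ be the other. Take $J=0$ and let $\alpha\to0$. By (9), $\varphi\le T_{h'}\varphi+O(\alpha)\mathbf 1$. By Lemma 2(c) and (9) again,

$$T_hT_{h'}\varphi\ge T_h\varphi-O(\alpha)\mathbf 1\ge\varphi+\big(2\nu(h)(1-|a|)-O(\alpha)\big)\mathbf 1 .$$

Fix $\alpha$ so small that the bracket is positive. Since $\varphi$ is bounded, (5) gives $\Lambda>1$. Theorem 3(b) then applies for $\ell$ and $u$ close to 1. □

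### 3.2. Systems with a small margin of dominance

When $\ell u$ is close to 1, the boundary of the convergence area lies where $\Lambda$ is close to 1. We now find the behaviour of $\Lambda$ near the box (11).

For a probability kernel $p$, let

$$V(p)=\max\mathbb E(X-Y)^2,$$

where the maximum is over all pairs $X,Y$ which both have the law $p$. By the Hoeffding–Fréchet inequality, $V(p)=\int_0^1(Q(t)-Q(1-t))^2dt$, where $Q$ is the quantile function of $p$.

At a point of (11), put $V_i=V(h^{(i)})$ and $V=V_1+V_2$. Then $V>0$, except on the segment $\omega_2=s=1$ and at the Jacobi point $\omega_1=\omega_2=1$, $s=0$.

**Theorem 7.** *Let $(\omega_1,\omega_2,\gamma)$ tend, through values with $\nu>0$, to a point of (11) at which $V>0$. Then*

$$\Lambda=1+\Big(\frac8V+o(1)\Big)\nu^2 .$$

**Proof.** We have $\nu\to0$. There are constants $C$ and $\beta\in(0,1)$ such that both kernels eventually satisfy $|a|\le\beta$ and $|h_k|\le C\beta^k$. All error terms below are uniform in $j$.

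*Lower bound.* Fix $0<\theta<1$, and take $\alpha=4\theta\nu/V$ and $J=\alpha^{-1/2}$.

Every plan satisfies $\pi_{km}\le C\beta^{\max(k,m)}$. Its mass on $\sigma\ne1$ tends to zero, and every limit of plans is a coupling of the limit kernel with itself. By dominated convergence, $A\le V_i+o(1)$ and $B=o(1)$ for the kernel $h^{(i)}$. So (9) gives $T_i\varphi\ge\varphi-O(\nu)$ everywhere, and

$$T_i\varphi(j)\ge\varphi(j)+2\nu_i-\tfrac\alpha2V_i\rho(j)-o(\nu),\qquad j\ge J/4. \tag{13}$$

If $1\le j\le3J/4$, then $\varphi(\sigma j+\xi)=|\sigma j+\xi|$ unless $|\xi|>J/4$. Such pairs contribute $O(J\beta^{J/4})=o(\nu)$ to the left side of (8). Hence

$$T_i\varphi(j)\ge\varphi(j)+2(1-\beta)\nu_i-o(\nu),\qquad1\le j\le3J/4. \tag{14}$$

Let $h$ be the kernel with the larger excess, let $h'$ be the other, and put $\eta=T_{h'}\varphi-\varphi$. By (4),

$$T_hT_{h'}\varphi(j)\ge T_h\varphi(j)+\inf_\pi\sum\pi_{km}\,\eta(\sigma j+\xi).$$

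Every plan for $h$ has mass $1+o(1)$ on the pairs with $\sigma=1$ and $|\xi|\le J/4$. The remaining mass is $o(1)$, and $\eta\ge-O(\nu)$. Also, $\rho$ varies by at most $\alpha J=o(1)$ on an interval of length $J$.

For $j\ge J/2$, inequality (13) therefore gives

$$T_hT_{h'}\varphi(j)-\varphi(j)\ge2\nu-2\theta\nu\rho(j)-o(\nu).$$

The right side eventually exceeds $2\theta\nu\alpha\varphi(j)$, because $\alpha\varphi(j)\le1-\rho(j)+\alpha J$ and $\theta<1$.

For $1\le j\le J/2$, inequality (14) bounds the same difference from below by $(1-\beta)\nu-o(\nu)$. In this range $2\theta\nu\alpha\varphi(j)=o(\nu)$.

Thus $T_hT_{h'}\varphi\ge(1+2\theta\nu\alpha)\varphi$ eventually, and (5) gives $\Lambda\ge1+8\theta^2\nu^2/V$. Now let $\theta\uparrow1$.

*Upper bound.* For each kernel we use Lemma 2(b) with

$$P_k=\min\{1,\max(0,H_0,\dots,H_k)\}.$$

Near the limit point,

$$\delta=\frac{s-1}{1-|a|}\quad(s\ge1),\qquad \delta=(-s)^++\frac{(1-s)(\omega-1)^+}{2-\omega}\quad(s<1).$$

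Hence $\delta_i=(1+o(1))\nu_i$. The law $p$ defined by $P$ tends coordinatewise to the limit kernel $p^0$.

We next choose couplings of $p$ with itself. Take a symmetric coupling which attains $V(p^0)$. Keep a large finite symmetric set of its off-diagonal entries, and multiply them by a number slightly less than 1. Near the limit point, this fixed matrix can be completed on the diagonal to a coupling of $p$ with itself.

In this way $X-Y$ has, for the $i$th kernel, the law of a fixed symmetric variable $\xi_i$, with $|\xi_i|\le R$ for some integer $R\ge1$. We can arrange that $\xi_i\not\equiv0$ when $V_i>0$, and that $V'=\mathbb E\xi_1^2+\mathbb E\xi_2^2$ is as close to $V$ as we wish.

If $V_i>0$, the limit kernel has two adjacent atoms. So we can also realize a fixed symmetric variable $\zeta_i\not\equiv0$ with values in $\{0,\pm1\}$. If $V_i=0$, put $\zeta_i=0$.

Use the step $\xi_i$ at $j\ge R$, the step $\zeta_i$ at $1\le j<R$, and no step at $0$. Starting from $j\geq 1$, take a step for the second kernel and then one for the first. Let $Z_j$ be the total displacement. Then

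$$j+Z_j\ge0,\qquad|Z_j|\le2R,\qquad\mathbb EZ_j=0,\qquad\mathbb EZ_j^2>0,$$

and $\mathbb EZ_j^2=V'$ for $j\ge2R$. Lemma 2(b) with $X=Y$ gives $T_1w(1)\le(1+2\delta_1)w(1)$ for every gauge $w$. Two further applications give

$$Tw(j)\le\mathbb E\,w(j+Z_j)+(2+o(1))\,\nu\,w(1). \tag{15}$$

Fix $\theta>1$, let $\alpha=4\theta\nu/V'$, and take

$$w(j)=\frac{1-e^{-\alpha|j|}}{\alpha}+K\alpha\,(1-e^{-|j|}).$$

By strict convexity, we can fix $K>0$ so that $K(\mathbb Ee^{-j-Z_j}-e^{-j})\ge V'/2$ for the finitely many $j$ with $1\le j<2R$. Taylor's formula for the first term of $w$, and Jensen's inequality for the second, now give

$$\mathbb E\,w(j+Z_j)\le w(j)-\tfrac12\alpha V'e^{-\alpha j}+O(\alpha^2),\qquad j\ge1 .$$

Since $e^{-\alpha j}\ge1-\alpha w(j)$ and $w(1)\to1$, inequality (15) becomes

$$Tw(j)\le\big(1+\tfrac12\alpha^2V'\big)w(j)-2(\theta-1)\nu+o(\nu).$$

By (5), $\Lambda\le1+8\theta^2\nu^2/V'$ eventually. Let $\theta\downarrow1$ and $V'\uparrow V$. □

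**Comments and remarks.** We first compare our results with Theorem 3 of [5]. The area given there comes from the inequalities

$$|1-\omega_1|+\omega_1u<1,\qquad|1-\omega_2|+\omega_2\ell\,(|1-s|+|s|u)<1 .$$

The first gives $u\kappa_1\le|1-s|+|s|u$, and the second then gives $q\kappa_1\kappa_2<1$. Since $\Lambda\le\kappa_1\kappa_2$, our Theorem 3 contains that area, and hence the SDD area from [11]. It also contains every improvement obtained by rescaling the two blocks, because rescaling preserves $q$.

Inequality (8) with $j=1$ was derived from the bound $\kappa(h)-1\ge2(1-|a|)\nu(h)$. So, in the setting of Theorem 7, these norm estimates require $1-q$ to be of order at least $\nu$. The true requirement is of order $\nu^2$.

The intersection of the areas from [5] over all $\ell,u<1$ is precisely (11). By Theorem 6, only the surface (12) can be added to it. On that surface $v^k=F(y^k)$, so $x^k$ does not influence $y^k$ at all.

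Theorem 6 is a nonlinear phenomenon. Take MSOR with $\omega_1=5/4$ and $\omega_2=3/4$. Young's relation [13] between its eigenvalues $\lambda$ and the Jacobi eigenvalues $\mu$ becomes $16\lambda^2-1=15\mu^2\lambda$. If $|\mu|<1$, this forces $|\lambda|<1$, so the method converges for every linear SDD system. Now let $e_k$ be the unit vectors of $\mathbb R^3$, indexed modulo 3, and put

$$x^{k+1}=\tfrac1{13}(16e_k-4e_{k-1}+e_{k-2}),\qquad y^{k+1}=\tfrac1{14}(16e_k+4e_{k-1}+e_{k-2}),$$

$$F_i(y)=\big(1-\tfrac{14}{15}\|y-y^i\|\big)^+,\qquad G_i(x)=\big(\tfrac32-\tfrac{39}{40}\|x-x^{i+1}\|\big)^+ .$$

This system is SDD, and $F(y^k)=e_k$, $G(x^{k+1})=\frac32e_k$. Hence $(x^k,y^k)$ is an orbit of period three.

For MSOR with fixed $\omega_2<1$ and $\omega_1\downarrow1$, we have $\nu\sim\omega_1-1$ and $V_1=0$. By Theorems 3 and 7, as $\omega_1$ increases, convergence on $\mathcal S(\ell,u)$ is first lost at

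$$\omega_1=1+(1+o(1))\sqrt{V_2(1-q)/8},\qquad q\to1 .$$

For $\frac12\le\omega_2<1$ the quantile formula gives $V_2=2(1-\omega_2)(2-\omega_2)/\omega_2^2$. The norm estimate stops at $\omega_1=2/(1+q)$ at best. For instance, with $q=0.99$ and $\omega_2=\frac12$ it stops at $\omega_1\approx1.005$, while Theorem 4 admits $\omega_1=1.068$.

For SOR with $\omega\ge1$, the sequence $(-1)^k$ shows that $\Lambda=\kappa_1\kappa_2=\omega^2/(2-\omega)^2$. Thus the quadratic law can fail when $V=0$, and the gain over the norm estimate does not appear in the one-parameter method.

We have not decided the borderline case $\ell u\Lambda=1$, and we have no closed formula for $\Lambda$ valid for all parameters. Our necessity statements allow arbitrary dimension. For fixed $n_1$ and $n_2$ the area may be larger.
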